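# Recovering from Selection Bias in Polynomial Time: A Graphical Criterion and a Cryptographic Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bareinboim, Tian, and Pearl (2014) remove selection bias when externally measured variables separate the outcome from selection. We determine when recovery can be computed. In our setting each node is a cluster of binary variables in a known network of bounded in-degree, the biased study records every variable, and selection probabilities are bounded below. We give a linear-time graphical test that is sufficient for polynomial-time recovery of a marginal distribution, and necessary if public-key encryption exists. A six-node diagram meets the separation condition and needs only polynomially many records, yet fails the test. Some cryptographic assumption is unavoidable: over all such networks, the separation formula can be estimated in polynomial time if and only if a worst-case form of key agreement is impossible.

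## Section 1 (background)

Let $G_s$ be a DAG on $V\cup\{S\}$, where $S$ is a childless selection node. The data are a biased sample from $P(V\mid S=1)$ and an external sample from $P(T)$, with $T\subseteq V$. Theorem 2 of Bareinboim, Tian, and Pearl (2014), hereafter BTP, shows that if $C\cup X\subseteq T$ and $(Y\perp\!\!\!\perp S\mid C,X)$, then

$$P(y\mid x)=\sum_c P(y\mid x,c,S=1)\,P(c\mid x).\tag{1}$$

Later work enlarged the class of recoverable quantities (Bareinboim and Tian 2015; Correa, Tian, and Bareinboim 2019). These results produce formulas in exactly known distributions. When $C$ has many coordinates, the sum in eq. (1) is exponentially long, and the two samples may have no value of $C$ in common. We ask whether any algorithm can then carry out the recovery.

Finite-sample bounds for unstructured adjustment are exponential in the size of the adjustment set (Choo et al. 2024). Bhattacharyya et al. (2021) learn interventional distributions efficiently in sparse networks without selection. Their hardness result concerns pointwise evaluation of marginals, whereas we want one probability to additive accuracy, which is trivial from complete unbiased records. Verchand et al. (2026) study computational limits for missing data under likelihood-ratio bounds.

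The use of encryption in statistical lower bounds follows Kearns and Valiant (1994). The closest cryptographic work is Haitner et al. (2020), who show, roughly, that two-party correlation which cannot be explained efficiently from the transcript yields key agreement. We know of no earlier graphical characterization of the computational cost of recovery.

We let nodes stand for clusters of variables, as in (Anand et al. 2023).

**Definition 1** (expansion)**.** *A $d$-expansion of $G_s$ is a DAG $N$ on $n$ binary variables, of in-degree at most $d$, partitioned into clusters indexed by the nodes of $G_s$. Each edge stays within a cluster or follows an edge of $G_s$. The cluster of $S$ contains a childless selection indicator $s$. Its other variables, if any, are intermediate steps of recruitment.*

A *model* on $N$ consists of tables $\theta_v(a)=P(v=1\mid pa_v=a)\in(0,1)$. We write $\pi=\theta_s$ and require $\pi\ge\eta>0$. A *biased record* lists all variables other than $s$ and has law $Q=P(\cdot\mid s=1)$. An *external record* lists the variables in the clusters of $T$ and is drawn from $P$.

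Fix a target $W\subseteq V$. A *query* is a Boolean circuit $F$ on the clusters of $W$, and its value is $\mu=E_PF$. For eq. (1), take $W=X\cup\{Y\}$. A conditional probability is then a ratio of two query values.

**Definition 2** (efficient s-recoverability)**.** *An estimator receives $N$ with its clusters, $F$, $\eta$, $\epsilon$, and independent records of both kinds. In every model it must return $\mu$ to within $\epsilon$ with probability at least $2/3$. We call $P(W)$ efficiently s-recoverable if, for each $d$, some estimator for all $d$-expansions runs in time polynomial in $R=n+|F|+1/\eta+1/\epsilon$.*

By *public-key encryption* we mean a polynomial-time scheme with negligible decryption error in which polynomial-size circuits, given the public key, cannot distinguish encryptions of equally long messages (Goldwasser and Micali 1984). A node counts as its own ancestor, and $\|\cdot\|$ is the $\ell_1$ norm.

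## Section 2 (criteria)

Add to $G_s$ a childless node $Z$ with parent set $W$, representing the query. Neither $S$ nor $Z$ belongs to $T$.

**Definition 3** (closures)**.** *For $D\in\{S,Z\}$, let $H_D$ be the smallest subset of $An(D)$ that contains $D$ and satisfies:*

*(a) every parent outside $T$ of a member is a member;*

*(b) every child in $An(D)$ of a member is a member.*

*Let $J_D$ be defined likewise, with (b) applied only to members outside $T$.*

Both sets are found by a linear-time search. The set $J_D$ is the component of $D$ in $An(D)$ after the edges leaving $T$ are deleted, a form of c-component (Tian and Pearl 2002). The larger set $H_D$ governs computation.

**Theorem 1.** *Fix $G_s$, $T$, and $W$.*

1. *If $H_S\cap H_Z\subseteq T$, then $P(W)$ is efficiently s-recoverable.*
2. *If $H_S\cap H_Z\not\subseteq T$ and public-key encryption exists, then there is no polynomial-time estimator, even for $d=5$, $\eta=1/8$, and $\epsilon=1/4$.*
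3. *If $J_S\cap J_Z=\emptyset$, then for each $d$ polynomially many records suffice, given unlimited time. Otherwise no number of records depending only on $(N,F,\eta,\epsilon)$ suffices, even with the constants of part 2.*

**Lemma 1.** *If some $C\subseteq T$ d-separates $W\setminus C$ from $S$, then $J_S\cap J_Z=\emptyset$.*

*Proof.* Otherwise a path in $An(W\cup\{S\})$ joins $S$ to a node of $W\setminus T$ using only edges with tails outside $T$. Each node of $C$ on it is a collider whose two neighbors lie outside $T$. Bypassing these colliders gives a path that avoids $C$ in the moral graph of $An(W\cup\{S\}\cup C)$. But d-separation is equivalent to separation in that graph (Lauritzen et al. 1990). QED.

So the condition behind eq. (1) guarantees polynomial sample size. Two examples show that it neither implies nor follows from our test for polynomial time. In both, $T=\{C_1,C_2\}$ and $W=\{Y\}$.

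**Example 1.** Consider

$$U_1\to C_1\to U_2\to C_2\to Y,\qquad U_1\to Y,\qquad U_2\to S.$$

Here $(Y\perp\!\!\!\perp S\mid T)$, so eq. (1) applies. However, $H_S=\{S,U_2\}$ and $H_Z=An(Z)$ share $U_2\notin T$. If public-key encryption exists, eq. (1) cannot be estimated in polynomial time. Adding a root treatment $X\to Y$ gives the same conclusion for the selection-backdoor formula (BTP, Theorem 5).

**Example 2.** Consider

$$Y\leftarrow U_1\to C_1\leftarrow U_2\to C_2\leftarrow U_3\to S,\qquad C_1\to S,\qquad C_2\to Y.$$

No subset of $T$ separates $Y$ from $S$, so BTP's procedure $RC$ fails (BTP, Theorem 4). Yet $H_S=\{S,U_3\}$ and $H_Z=\{Z,Y,U_1\}$ are disjoint, and recovery is efficient. Indeed,

$$P(y)=\sum_{u_1,c_1,c_2}P(y\mid u_1,c_2,S=1)\,P(u_1\mid c_1,S=1)\,P(c_1)\,P(c_2).$$

We next identify the exact assumption behind the hardness of eq. (1).

A *protocol* $\Pi$ is a Boolean circuit with fan-in at most two and fair-coin gates. Each gate belongs to Alice or Bob, and some gates are public. A gate reads only public gates and gates of its owner. Alice has an input bit $m$, and Bob has an output bit. The *transcript* $\tau$ lists the public gates. The protocol is *reliable* if, for each $m$, Bob outputs $m$ with probability at least $0.99$.

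**Definition 4** (eavesdropper)**.** *An eavesdropper is a randomized algorithm $\mathcal E$ such that, for some polynomial $q$ and every reliable $\Pi$,*

$$\Pr[\mathcal E(\Pi,\tau)=1\mid m=1]-\Pr[\mathcal E(\Pi,\tau)=1\mid m=0]\ge 1/q(|\Pi|).$$

An exponential-time eavesdropper always exists. Given $\tau$, Bob's coins are uniform among those consistent with $\tau$, whatever $m$ is, so one can resample them and return his output. Secure key agreement, with the key used to pad $m$, excludes a polynomial-time eavesdropper. The absence of such an eavesdropper is the worst-case, or auxiliary-input, form of key agreement (cf. Ostrovsky and Wigderson 1993).

In the next theorem each network serves as its own diagram, and $T$ and $W$ are part of the input.

**Theorem 2.** *The following are equivalent.*

*(i) A polynomial-time eavesdropper exists.*

*(ii) For each $d$, there is a polynomial-time estimator for all networks of in-degree at most $d$ with $J_S\cap J_Z=\emptyset$.*

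*(iii) For some $\delta\in(0,1/2)$ and each $d$, there is a polynomial-time estimator of $P(y=1)$ for all networks of in-degree at most $d$ in which $T$ d-separates the single variable $y$ from $s$ and every table entry lies in $[1/2-\delta,1/2+\delta]$.*

Thus, if key agreement exists, eq. (1) stays hard when every variable is almost a fair coin given its parents, with an in-degree bound that depends only on $\delta$.

**Remark.** Theorem 1 classifies joint targets $P(W)$. It does not classify conditionals that are recoverable when the joint is not. Its lower bounds use nearly deterministic tables and may use several variables in the cluster of $S$, whereas the lower bound in Theorem 2 uses neither. Our algorithms need complete biased records, and their exponents depend on $d$.

## Section 3 (proofs of the lower bounds)

We treat the nodes as processors that act once, in topological order, and send messages along edges. Messages are public or private, and only nodes outside $T$ may send private ones. Call a node *opaque* if it lies outside $T$ or has a parent outside $T$. Opaque nodes may compute and toss coins in secret. The other nodes may only forward public messages.

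**Lemma 2.** *Let $D\in\{S,Z\}$, let $U\in H_D$ be opaque, and assume public-key encryption with security parameter $k$. There is a polynomial-time scheme that delivers any string of a given polynomial length from $U$ to $D$ with negligible error. The public messages are computationally indistinguishable for any two such strings, and $D$ tosses no coins.*

*If $U\in J_D$, no assumption is needed, there is no error, and the law of the public messages does not depend on the string.*

*Proof.* Use induction on the order in which nodes enter the closure. The case $U=D$ is trivial. Let $x$ be the string.

*Case 1.* Suppose $U$ enters by rule (a), as a parent of an earlier member $U'$. Then $U\notin T$, so $U'$ is opaque. Node $U$ sends $x$ privately to $U'$, which delivers it by induction.

*Case 2.* Suppose $U$ enters $H_D$ by rule (b). Members that are not opaque can enter only by this rule. Tracing back through them, we reach an earlier opaque member $U'$ with a directed path to $U$. Since $D$ is childless, $U'\ne D$.

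Node $U'$ generates keys $(pk,sk)$, delivers $sk$ to $D$ by induction, and sends $pk$ publicly to $U$. Node $U$ sends $\mathrm{Enc}_{pk}(x)$ publicly along a directed path to $D$, which decrypts it.

For secrecy, first replace the delivered string $sk$ by zeros, which is undetectable by induction. Next replace $x$ by any $x'$, which is undetectable by the security of the encryption. Finally restore $sk$.

*Case 3.* Suppose $U$ enters $J_D$ by rule (b), as a child of an earlier member $U'\notin T$. Node $U'$ draws a uniform pad, sends it privately to $U$, and delivers it to $D$ by induction. Node $U$ sends $x\oplus\text{pad}$ publicly to $D$. The other public messages are independent of the pad, so secrecy is perfect.

The induction for $H_D$ uses Cases 1 and 2, and that for $J_D$ uses Cases 1 and 3. QED.

*Proof of Theorem 1, part 2 and the negative half of part 3.* Choose $U\in(H_S\cap H_Z)\setminus T$. Give it a root bit $b$, and deliver $b$ to both $S$ and $Z$ by independent runs of Lemma 2. The computation of $Z$ is the query $F$. Write every other node's computation as a circuit of fan-in two, and make its gates the variables of that node's cluster.

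An opaque node in $T$ must hide its gates from external records. We use masking, as in secure computation (Beaver 1991). For each gate $g$, place a fresh fair bit $c_g$ in a parent cluster outside $T$, and store $g\oplus c_g$ in place of $g$. The stored variable reads at most two inputs, their masks, and $c_g$, so its in-degree is at most five. Outgoing public messages are unmasked copies. An external record now consists only of copies of public messages and independent fair bits.

Let the only parent of $s$ be the bit $b'$ decoded by $S$. For $i\in\{0,1\}$, define model $P_i$ by

$$P_i(b=i)=\tfrac78,\qquad \pi_i(i)=\tfrac18,\qquad \pi_i(1-i)=\tfrac78,$$

with all other tables shared. Whenever $b'=b$, we have $P_i(b)\pi_i(b')=7/64$. Hence $\|Q_0-Q_1\|$ is negligible. The query values are within a negligible amount of $1/8$ and $7/8$.

To make the models positive, flip each deterministic variable independently with probability $\lambda>0$. This moves all the laws by $O(n\lambda)$. Take $\lambda=2^{-k}$.

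An estimator with $\epsilon=1/4$ distinguishes the two models. Its biased records can be simulated without knowing $i$, by rejection sampling from $P_0$. Its external records are efficiently samplable in both models and are indistinguishable by Lemma 2. Replacing these records one at a time shows that a polynomial-time estimator has negligible advantage, a contradiction.

Now suppose $J_S\cap J_Z\ne\emptyset$. A common member in $T$ has a parent outside $T$, and by rule (a) that parent is also a common member. We may therefore take $U\in(J_S\cap J_Z)\setminus T$ and use the perfect schemes of Lemma 2. The network is now fixed, and at $\lambda=0$ both data laws agree exactly in the two models. Letting $\lambda\to0$ defeats any fixed number of records. QED.

*Proof of Theorem 2, (iii) implies (i).* Shrinking $\delta$, we may assume that it is a power of $1/2$. Let $\Pi$ be reliable, and copy Bob's output into a nonpublic output gate. We simulate $\Pi$ by noisy majority gates, following von Neumann (1956). We must also show that the noise on public gates reveals nothing about private ones.

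*The network.* Fix an odd $r$ with

$$2r\,e^{-(r-1)\delta^2/2}\le\min(\delta/4,10^{-4}),$$

and let $L=|\Pi|+L_0$ for a large constant $L_0$. The input $m$ and the coins of $\Pi$ become root variables. They determine the correct value $x_g$ of every gate $g$. Represent $g$ by $L$ layers of $L$ variables each. To *poll* a layer is to take the majority of $r$ of its positions, chosen independently and uniformly when the network is built.

For an input or coin gate, each first-layer variable copies the root. For any other gate, it polls the last layer of each input gate and applies $g$. Each variable of a later layer polls the preceding layer. Every layer variable then flips its result independently with probability $1/2-\delta$.

Let $T$ consist of the last layers of the public gates. Let $y$ be one variable in the last layer of the output gate, and let $s$ be a child of the root $m$. The in-degree is at most $2r$. Every edge between Alice's and Bob's variables has its tail in $T$, so $T$ d-separates $y$ from $s$.

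*Correctness.* Fix the roots, and take probabilities over the wiring and the flips. A layer of $g$ is *good* if at most a fraction $1/2-\delta/2$ of it differs from $x_g$. By Hoeffding's inequality, a poll of a good layer errs with probability at most $e^{-r\delta^2/2}$.

Given good input layers, the variables of a new layer therefore err independently, each with probability at most $1/2-3\delta/4$. The new layer fails to be good with probability at most $e^{-L\delta^2/8}$.

*Absence of leakage.* For each public gate, define a *shadow* run. Set its first layer identically to $x_g$, and compute the later layers with the same wiring and flips as in the real run. The bound on bad layers applies to it as well.

Let $\Delta_t$ be the fraction of positions in layer $t$ at which the two runs differ, and suppose both versions of this layer are good. A variable in the next layer can differ only if one of its $r$ positions differs and, in one of the two runs, at least half of its other $r-1$ positions are wrong. Hence the conditional mean of $\Delta_{t+1}$ is at most

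$$2r\,e^{-(r-1)\delta^2/2}\Delta_t\le\Delta_t/2.$$

Since $\Delta_L>0$ implies $\Delta_L\ge1/L$, all layers are good and $T$ equals its shadow except with probability

$$\kappa\le L\big(2Le^{-L\delta^2/8}+L2^{1-L}\big)=2^{-\Omega(L)}.$$

The shadow can be generated from the wiring and the transcript alone.

By Markov's inequality, with probability at least $0.98$ the wiring has two properties for both values of $m$:

- $T$ differs from its shadow with probability at most $2^{-\Omega(L)}$.
- The poll made by $y$ differs from Bob's output with probability at most $0.04$.

For such a wiring, $P(y=1\mid m=1)-P(y=1\mid m=0)\ge1.8\delta$.

*The eavesdropper.* Define two models by $P^\pm(m=1)=1/2\pm\delta$ and $\pi^\pm(m)=1-P^\pm(m)$. All table entries lie in $[1/2-\delta,1/2+\delta]$. The biased laws are identical, since each is the law of the network with $m$ fair. For a wiring as above, the two values of $P(y=1)$ differ by at least $3.6\delta^2$.

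Let $M=\mathrm{poly}(L)$ bound the number of records used by the estimator with $\epsilon=\delta^2$. Given $M$ transcripts, draw a wiring and run the estimator on their shadows and on simulated biased records. Compare its answer with the midpoint of the two values, estimated by simulation to within $\delta^2/2$. This decides, with probability at least $0.6$ in each case, whether the inputs behind the transcripts were drawn from $P^+$ or $P^-$.

Given a single transcript, place it at a uniformly random position among the $M$. Fill earlier positions using $P^+$ and later ones using $P^-$. By telescoping, the probabilities of answering "$+$" for $m=1$ and $m=0$ differ by at least $0.2/(2\delta M)$. This is a polynomial-time eavesdropper. QED.

**Remark.** If $\Pi$ is public-key encryption, this network is an expansion of Example 1. Key generation lies in $U_1$, the public key in $C_1$, encryption in $U_2$, the ciphertext in $C_2$, and decryption in $Y$. That example is therefore hard with nearly fair tables and a single selection variable.

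## Section 4 (algorithm)

We give one procedure for two cases.

- **Case 1:** $H_S\cap H_Z\subseteq T$. We identify sets of nodes with the variables in their clusters, and put $K=H_S$.
- **Case 2:** The network is its own diagram, $J_S\cap J_Z=\emptyset$, and an eavesdropper $\mathcal E$ is available. We put $K=J_S$.

Throughout, $d$ is fixed and $R$ is taken sufficiently large. Probabilities are stored with $\lceil R\rceil$ bits, so rounding errors are exponentially small.

For two models, define $e_v(P,P')=\sum_aP(pa_v=a)\,|\theta_v(a)-\theta'_v(a)|$. Running both with the same random numbers and considering the first disagreement gives

$$\|P-P'\|\le2\sum_ve_v(P,P').\tag{2}$$

The next lemma combines a grid search with standard table estimation (cf. Dasgupta 1997).

**Lemma 3.** *From biased records, in time polynomial in $R$ and $1/\gamma$, one can list candidate models $P_j$ on $N$ with $\pi_j\ge\eta$, allowing table entries $0$ and $1$. With probability at least $0.9$, some candidate $P_*$ satisfies $\|P_*-P\|\le\gamma$ and $\|Q_*-Q\|\le\gamma$.*

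*Proof.* Enumerate the tables $\pi'$ with entries on a grid of mesh $h$ in $[\eta,1]$. There are $O(1/h)^{2^d}$ of them. For each, accept biased records with probability $\eta/\pi'(pa_s)\ge\eta$. Fit the other tables by frequencies in $M$ accepted records, with arbitrary entries for unseen parent values.

For the $\pi'$ nearest to $\pi$, the accepted law is proportional to $P\pi/\pi'$ and is within $O(h/\eta)$ of $P$. Take $h$ to be a small constant times $\eta/M$. With probability $0.99$, the accepted records are then obtained from $O(M/\eta)$ draws and coincide, under a coupling, with $M$ independent records from $P$.

For such records, an entry fitted from $M_a$ observations has expected error at most $(M_a+1)^{-1/2}$. Also $E(M_a+1)^{-1}\le1/(MP(pa_v=a))$. By Cauchy–Schwarz, $Ee_v\le\sqrt{2^d/M}$.

Markov's inequality and eq. (2) now bound the joint error, including $s$, by $40n\sqrt{2^d/M}+2h$ with probability $0.95$. Conditioning on $s=1$ multiplies the error by at most $2/\eta$. A polynomial $M$ suffices. QED.

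A *test* is a randomized function with values in $[-1,1]$. Its *gap* between two laws is the absolute difference of its means.

**Lemma 4.** *Suppose Bob's output in $\Pi$ has gap at least $c$ between $m=0$ and $m=1$. With high probability one can construct a $\{0,1\}$-valued test on transcripts with gap at least $1/\mathrm{poly}(|\Pi|,1/c)$. Constructing and applying it takes polynomial time, apart from calls to $\mathcal E$.*

*Proof.* Estimate both output probabilities to within $c/10$. Repeat $\Pi$ independently $\ell=O(c^{-2})$ times with the same input, and let Bob compare his frequency of ones with the estimated midpoint. This protocol is reliable.

Place the given transcript at a uniformly random position. Simulate earlier positions with $m=1$ and later ones with $m=0$, and call $\mathcal E$. By telescoping, the gap is $1/\ell$ times that of $\mathcal E$. QED.

We select among candidates by pairwise tests, as in (Yatracos 1985). To *sieve with tolerance $t$*, estimate the mean of each test to within $t/10$, both on fresh real records and on records simulated from each candidate. Delete a candidate if any of its estimates differs from the real one by more than $3t/10$.

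If $\gamma\le t/10$, then $P_*$ survives, and **no test has gap greater than $t$ between two survivors**. There will be polynomially many tests, so by Hoeffding's inequality all estimates and all uses of Lemma 4 succeed together with probability $0.99$. We condition on this event and on that of Lemma 3.

**Procedure Sieve-Recover($N,F$)**

1. List candidates by Lemma 3.
2. Sieve so that the survivors nearly agree on the biased law.
3. Sieve so that they nearly agree on the tables outside $K$.
4. Estimate the query.

   (a) In Case 1, complete external records by simulating $H_Z$.

   (b) In Case 2, sieve so that the survivors nearly agree on the query.

We now specify the tests, using accuracies $\zeta,\beta,\gamma$ fixed at the end. Tests are built for all pairs $i,j$, since unnecessary tests do no harm. We write $E_j$ for expectation under $P_j$, and put $p_j=P_j(s=1)$ and $\mu_j=E_jF$.

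*Step 2.* Estimate $p_j$ by simulation to relative error $\beta/100$, obtaining $\hat p_j$. The function $\hat Q_j=P_j\pi_j/\hat p_j$ can be evaluated on a biased record, and $\|\hat Q_j-Q_j\|\le\beta/50$. The test $\mathbf 1[\hat Q_i>\hat Q_j]$ therefore has gap at least $\frac12\|Q_i-Q_j\|-2\beta/25$. After sieving with tolerance $\beta/4$, all survivors satisfy

$$\|Q_i-Q_j\|\le\beta.\tag{3}$$

*Step 3.* For two survivors, let $\rho=\pi_ip_j/(\pi_jp_i)$, a function of $pa_s$ with values in $[0,\eta^{-2}]$. On the variables other than $s$,

$$\rho P_i-P_j=(p_j/\pi_j)(Q_i-Q_j),$$

so $\|\rho P_i-P_j\|\le\beta/\eta$.

Given $pa_s$, use $\hat p_i$ and $\hat p_j$ to draw a sign $\xi\in\{\pm1\}$ whose mean is within $\beta$ of $\eta^2(\rho-1)$. Every test $\varphi$ on those variables, run with its own coins, then satisfies

$$\big|E_i[\xi\varphi]-\eta^2(E_j\varphi-E_i\varphi)\big|\le2\beta.\tag{4}$$

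Let $A$ range over the events that fix the values of a variable $v\in An(S)\setminus K$ and of its parents. Suppose $|P_i(A)-P_j(A)|>\zeta$. If $\beta\le\eta^2\zeta/4$, eq. (4) gives

$$|E_i[\xi\mathbf 1_A]|\ge c:=\eta^2\zeta/2.$$

We construct a test $\varphi$ on *external* records with $|E_i[\xi\varphi]|\ge\alpha$, where $\alpha=1/\mathrm{poly}(R,1/c)$.

*Case 1.* By rule (b), $B=An(S)\setminus K$ is ancestral, so it contains the variables of $A$. By rule (a), the set $I$ of parents of $K$ in $B$ lies in $T$. Let $\varphi$ read $I$, generate $K$ afresh from the tables of $P_i$, and return a sign drawn by the rule for $\xi$.

Given $B$, the signs $\xi$ and $\varphi$ are independent and have the same mean $f(I)$. Thus

$$E_i[\xi\varphi]=E_if^2\ge(E_i[f\mathbf 1_A])^2\ge c^2=:\alpha.$$

*Case 2.* Let Alice generate $K\setminus\{s\}$ and Bob generate $An(S)\setminus K$, using the tables of $P_i$ and publishing the variables in $T$. This is a protocol, because every edge between the two parts has its tail in $T$. Alice sees $pa_s$, and Bob sees whether $A$ occurs.

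Alice finally announces $\xi$ if $m=1$ and $-\xi$ if $m=0$. Bob outputs 1 if $A$ occurs and the announcement is $+1$. His gap is $|E_i[\xi\mathbf 1_A]|\ge c$.

Lemma 4 gives a test $\psi(u,z)$ with gap at least $\alpha$, where $u$ lists the published variables and $z$ is the announcement. Put $\varphi(u)=\psi(u,1)-\psi(u,-1)$. Then

$$|E_i[\xi\varphi]|=|E_i\psi(u,\xi)-E_i\psi(u,-\xi)|\ge\alpha.$$

In both cases, if $\beta\le\alpha/4$, eq. (4) shows that $\varphi$ has gap at least $\alpha/2$ between $P_i$ and $P_j$. After sieving with tolerance $\alpha/4$, the survivors agree to within $\zeta$ on every event $A$.

It follows that any two survivors satisfy

$$e_v(P_j,P_i)\le3\cdot2^d\zeta\qquad\text{for all }v\notin K.\tag{5}$$

For $v\in An(S)\setminus K$, this comes from summing over $a$ the inequality

$$P_j(a)\,|\theta^j_v(a)-\theta^i_v(a)|\le|P_j(a,v{=}1)-P_i(a,v{=}1)|+|P_j(a)-P_i(a)|.$$

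For $v\notin An(S)$, selection leaves the table of $v$ unchanged, so the same inequality holds with $Q$ in place of $P$. Eq. (3) and $P_j\le Q_j/\eta$ then give $e_v\le2\beta/\eta\le\zeta$.

For the last step, write $\nu=6n2^d\zeta$.

*Step 4(a).* Consider each variable that lies in $T$ together with all its parents. Sieve with tolerance $\zeta$, using the indicators of the joint values of the variable and its parents. This extends eq. (5) to these variables.

They include all variables of $H_S\cap H_Z$, since a parent cluster outside $T$ would lie in both closures by rule (a). Hence eq. (5) now holds throughout $H_Z$.

Choose a survivor $P_i$. For each fresh external record, generate $H_Z$ anew from the tables of $P_i$ and evaluate $F$. This is possible because every input needed from $An(Z)\setminus H_Z$ lies in $T$.

The set $An(Z)\setminus H_Z$ is ancestral. Replacing its law $P$ by $P_*$ changes the mean of $F$ by at most $\gamma$. By eqs. (2) and (5), the resulting mean is within $\nu$ of $\mu_*$. The simulation therefore has mean within $2\gamma+\nu$ of $\mu$. Return an estimate of this mean to within $\epsilon/4$.

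*Step 4(b).* Suppose two survivors have $|\mu_i-\mu_j|>\epsilon/2$. Let Bob generate the variables of $J_Z$ from the tables of $P_i$ and output $F$. Let Alice generate $An(Z)\setminus J_Z$, using $P_i$ if $m=0$ and $P_j$ if $m=1$. They publish the variables in $T$. As before, this is a protocol.

For $m=0$, its law on $An(W)$ is $P_i$. For $m=1$, its law is within $\nu$ of $P_j$, by eqs. (2) and (5) and $J_Z\cap K=\emptyset$. If $\nu\le\epsilon/4$, Bob's gap is at least $\epsilon/4$.

Lemma 4 gives a test on external records with gap at least $\alpha'=1/\mathrm{poly}(R)$ between these two laws. If $\nu\le\alpha'/2$, its gap between $P_i$ and $P_j$ is at least $\alpha'/2$. After sieving with tolerance $\alpha'/4$, every survivor satisfies $|\mu_i-\mu_*|\le\epsilon/2$. Return an estimate of one survivor's $\mu_i$ to within $\epsilon/4$.

*Choice of accuracies.* Before the repetition in Lemma 4, all protocols have size bounded by one polynomial in $R$. The accuracies can therefore be fixed in this order:

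1. Choose $\zeta$ so that $\nu\le\epsilon/4$ and, in Case 2, $\nu\le\alpha'/2$. This determines $c$ and $\alpha$.
2. Put $\beta=\min(\eta^2\zeta,\alpha)/4$.
3. Let $\gamma$ be one tenth of the smallest sieve tolerance.

All are inverse polynomials in $R$. In both cases the error is at most $\epsilon$ with probability greater than $2/3$. The number of records and the running time, apart from calls to $\mathcal E$, are polynomial.

*Completion of the proofs of Theorems 1 and 2.* Case 1 proves part 1 of Theorem 1. Case 2 proves that (i) implies (ii) in Theorem 2, and Lemma 1 shows that (ii) implies (iii).

Finally, suppose $J_S\cap J_Z=\emptyset$ in $G_s$. By induction on rules (a) and (b), each $J$-closure in an expansion lies within the clusters of the corresponding closure in $G_s$. The closures in the expansion are therefore disjoint. Running Case 2 with the exponential-time eavesdropper uses polynomially many records, which proves the positive half of part 3. QED.
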